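\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\Voff}{V_{\mathrm{off}}}
\newcommand{\Soff}{S_{\mathrm{off}}}
\newcommand{\Doff}{\mathcal D_{\mathrm{off}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\efix}{\eps_{\mathrm{fix}}}
\newcommand{\ead}{\eps_{\mathrm{ad}}}
\newcommand{\Reg}{\mathrm{Reg}}
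\newcommand{\SReg}{\mathrm{SReg}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Minimax Regret for Offline-to-Online Linear Bandits\\ with Fixed and Adaptive Offline Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax regret of stochastic linear bandits on the unit ball with offline data of arbitrary coverage. If the data come from a fixed design with eigenvalues $\nu_1\le\dots\le\nu_d$, the minimax regret over $T$ rounds is of order
\[
\textstyle\min\Big\{T,\ \min_{0\le k\le d}\Big[k\sqrt T+T\big(\sum_{i>k}1/\nu_i\big)^{1/2}\Big]\Big\}.
\]
Matching bounds were previously known in two coverage regimes and up to logarithmic factors. We also treat $\Toff$ offline samples collected adaptively under the same coverage guarantee. When $d\ge2$ and $\Toff\ge4\sum_i\lceil\nu_i\rceil$, the minimax rate is obtained by replacing the sum with $\frac{d}{\nu_{k+1}}\log\big(2+\frac{\Toff}{d\nu_{k+1}}\big)$, even if the learner knows the logging policy. Consequently, one coverage guarantee can give constant regret under a fixed design and linear regret under an adaptive one. The upper bounds hold for every compact action set in the ball and for sub-Gaussian noise. The same rates, divided by $T$, are minimax for expected simple regret.
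\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner picks an action $A_t\in\cA\subset\R^d$ in each of $T$ rounds and sees a noisy version of $\ip{A_t,\theta_*}$, where $\theta_*$ is unknown. Its regret is the mean reward it loses relative to the best action. In the \emph{offline-to-online} problem, the learner starts with a log of earlier actions and rewards. How much is this log worth?

Chandak, Tkachuk, Tan and Szepesv\'ari \cite{source} answered this question for the unit ball in two regimes, up to logarithmic factors. If $k$ directions are nearly uncovered and the rest are very well covered, the regret is $\widetilde\Theta(k\sqrt T)$, improving on the $\widetilde O(\sqrt{dkT})$ bounds of \cite{vijayan,ckt}. If $\Toff$ samples cover all directions equally, it is $\widetilde\Theta(dT/\sqrt{T+\Toff})$. They assume Gaussian noise and offline actions that are fixed in advance. Among the problems they leave open are matching bounds for arbitrary coverage and optimal algorithms for adaptively collected data. The second matters because logs are often produced by an earlier learning algorithm.

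We resolve both problems, with no logarithmic gaps; see Table~\ref{tab:results}. Our algorithm uses the offline rewards once, to estimate $\theta_*$ outside the $k$ least covered directions. It then runs phased elimination with a regularizer centered at that estimate. The offline data are never split across phases, so the online analysis does not depend on how they were collected. The main work is the lower bound for adaptive data. We construct a logging policy whose design matrix always certifies good coverage, while its data leave the signs of $k$ coordinates of $\theta_*$ hidden. Our contributions are as follows.
\begin{enumerate}
\item For every fixed offline design, we give upper and lower bounds that match up to a universal constant on the ball. In particular, we remove the logarithmic factors from \cite[Corollary~5.1]{source}, and extend its upper bounds to every compact $\cA\subseteq B_2^d$ and to sub-Gaussian noise.
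\item For adaptive offline data with a given coverage guarantee, we also give bounds that match up to a universal constant. The rate contains the ambient dimension and a logarithm, and both are necessary.
\item We obtain the same two characterizations for expected simple regret, with lower bounds that hold for adaptive online algorithms.
\end{enumerate}

We build on several earlier ideas. The two-level regularizer is due to Jun et al.\ \cite{jun}. Removing logarithms from linear phased elimination by charging its first failure is due to Wang \cite{wang}. Hiding a parameter by feeding a running estimate back into the design comes from lower bounds for adaptive regression \cite{khamaru,lattimore}.

Section~\ref{sec:setting} defines the model and the two rates, and Section~\ref{sec:pred} bounds the prediction error in one phase. Section~\ref{sec:pure} gives the lower bounds, in the pure exploration setting. Section~\ref{sec:regret} presents the algorithm and the main result, Theorem~\ref{thm:main}. Related work and all proofs are in the appendix.

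\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\toprule
& \textbf{Fixed, $k$-uncovered} & \textbf{Fixed, any coverage} & \textbf{Adaptive}\\
\midrule
GW-OOPE \cite{source} & $\widetilde O(k\sqrt T)$ & optimality left open & left open\\
Upper bound (this paper) & $O(k\sqrt T)$ & $O(T\efix)$ & $O(T\ead)$\\
Lower bound (this paper) & $\Omega(k\sqrt T)$, as in \cite{source} & $\Omega(T\efix)$ & $\Omega(T\ead)$\\
\bottomrule
\end{tabular}
\caption{Expected regret on $B_2^d$. The first column takes $T\ge k^2$. The rates $\efix$ and $\ead$ are given in Definition~\ref{def:rates}, and the conditions for the adaptive lower bound in Theorem~\ref{thm:lb-ad}.}
\label{tab:results}
\end{table}

\section{Problem Setting: Fixed and Adaptive Offline Data}\label{sec:setting}

The action set $\cA\subseteq B_2^d$ is nonempty and compact, $\theta_*\in B_2^d$, and $T,\Toff\ge1$ are integers. The offline dataset is $\Doff=((x_s,y_s))_{s=1}^{\Toff}$, where $x_s\in B_2^d$ and $y_s=\ip{x_s,\theta_*}+\eta_s^{\rm off}$. A \emph{logging policy} $\pi$ chooses $x_s$ from the earlier offline observations. It is a \emph{fixed design} if the $x_s$ are deterministic.

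After seeing $\Doff$, the learner plays $A_t\in\cA$ and observes $R_t=\ip{A_t,\theta_*}+\eta_t$ for $t\in[T]$. In the upper bounds, each noise variable $\eta$ satisfies $\E[e^{u\eta}\mid\text{past, current action}]\le e^{u^2/2}$ for all $u\in\R$. In the lower bounds, the noise is independent standard Gaussian. With $a_*$ an optimal action and $\hat A\in\cA$ a final recommendation, the regret and the simple regret are
\[
\Reg_T=\sum_{t=1}^T\ip{a_*-A_t,\theta_*},\qquad \SReg_T=\ip{a_*-\hat A,\theta_*}.
\]

Let $\Voff=\sum_sx_sx_s^\top$ have eigenvalues $\lambda=(\lambda_1\le\dots\le\lambda_d)$ and corresponding orthonormal eigenvectors $u_1,\dots,u_d$. The matrix may be singular. Under adaptive logging it is random, so we describe coverage by a guarantee on its eigenvalues.

\begin{definition}[Coverage profiles and rates]\label{def:rates}
A \emph{coverage profile} is a vector $\nu$ with $0\le\nu_1\le\dots\le\nu_d$. Let $\Pi(\nu,\Toff)$ be the set of logging policies with $\Toff$ rounds that always produce $\lambda_i\ge\nu_i$ for all $i$. Put
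\[
\psi(x)=\frac dx\log\Big(2+\frac{\Toff}{dx}\Big),
\]
and define
\begin{align}
\efix(\nu)&=\min\bigg\{1,\ \min_{0\le k\le d}\Big[\frac k{\sqrt T}+\Big(\sum_{i>k}\frac1{\nu_i}\Big)^{1/2}\Big]\bigg\},\label{eq:fix}\\
\ead(\nu)&=\min\bigg\{1,\ \min_{0\le k\le d}\Big[\frac k{\sqrt T}+\sqrt{\psi(\nu_{k+1})}\Big]\bigg\}.\label{eq:ad}
\end{align}
Here $1/0=\psi(0)=\infty$, and the second term in each bracket is zero when $k=d$.
\end{definition}

In both rates, the first term pays for learning $k$ directions online, and the second for trusting the offline estimate in the others. Both rates are positive and nonincreasing in each $\nu_i$.

For $\cA=B_2^d$ and Gaussian noise, the minimax values of a logging policy are
\[
\mathfrak R_T(\pi)=\inf_{\text{alg}}\sup_{\theta_*\in B_2^d}\E[\Reg_T],\qquad
\mathfrak S_T(\pi)=\inf_{\text{alg}}\sup_{\theta_*\in B_2^d}\E[\SReg_T].
\]
The algorithm may be randomized and adaptive, and may depend on $\pi$. Recommending a uniformly random one of $A_1,\dots,A_T$ shows that
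\begin{equation}\label{eq:otb}
\mathfrak S_T(\pi)\le\mathfrak R_T(\pi)/T.
\end{equation}

\section{Prediction Error with an Offline Anchor}\label{sec:pred}

Take $k\in\{0,\dots,d\}$ with $k=d$ or $\lambda_{k+1}>0$. Define
\begin{equation}\label{eq:anchor}
P=\sum_{i\le k}u_iu_i^\top,\qquad
h=\sum_{i>k}\frac{u_iu_i^\top}{\lambda_i}\sum_{s=1}^{\Toff}y_sx_s,\qquad
b_k=\norm{h-(I-P)\theta_*}_2 .
\end{equation}
We call $h$ the \emph{anchor}. It is the offline least-squares estimate in the $d-k$ best covered directions, and $b_k$ is its error.

\subsection{Offline Estimation Error}

The next lemma is the only part of the upper-bound analysis that depends on how the data were logged.

\begin{lemma}[Anchor error]\label{lem:offline}
Under a fixed design, $\E[b_k^2]\le\sum_{i>k}1/\lambda_i$. Under any logging policy, there is a random variable $W\ge0$ with $\E W\le1$ such that, almost surely,
\[
b_k^2\le4(3+W)\,\psi(\lambda_{k+1})\qquad\text{for all $k<d$ with $\lambda_{k+1}>0$.}
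\]
\end{lemma}

Since the second bound is simultaneous in $k$, the learner may choose $k$ after seeing the data.

\subsection{Online Prediction Error}

Now let $n\ge k\ge1$, and let $\cB\subseteq B_2^d$ be nonempty and compact. We regularize weakly on the range of $P$ and strongly on its complement. Set
\begin{equation}\label{eq:design}
\Lambda=P+\frac nk(I-P),\qquad M=\Lambda+\sum_{t=1}^na_ta_t^\top,
\end{equation}
where $(a_1,\dots,a_n)\in\cB^n$ is chosen to maximize $\det M$. After playing these actions and observing $R_1,\dots,R_n$, we estimate
\begin{equation}\label{eq:est}
\hat\theta=M^{-1}\Big(\Lambda h+\sum_{t=1}^nR_ta_t\Big).
\end{equation}

\begin{lemma}[Exact design]\label{lem:design}
We have $\sum_{t=1}^n\norm{a_t}_{M^{-1}}^2\le2k$ and $\max_{a\in\cB}\norm a_{M^{-1}}^2\le4k/n$.
\end{lemma}

\begin{lemma}[Prediction error]\label{lem:pred}
Condition on the history before these $n$ rounds, and suppose it determines $k,P,h,n$ and $\cB$. There is a random variable $\xi\ge0$ with $\E[\xi^4]\le(8k/\sqrt n)^4$ such that
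\[
\max_{a\in\cB}|\ip{a,\hat\theta-\theta_*}|\le2b_k+\xi .
\]
\end{lemma}

Neither bound involves $d$, and the anchor error is amplified only by a factor of two.

\section{Pure Exploration with Offline Data}\label{sec:pure}

We state the lower bounds for simple regret. By \eqref{eq:otb} they carry over to cumulative regret, and Section~\ref{sec:regret} supplies matching upper bounds for both.

\subsection{Lower Bound for Fixed Designs}

\begin{theorem}[Fixed-design offline data]\label{thm:lb-fix}
If $\pi$ is a fixed design with eigenvalues $\nu$, then $\mathfrak S_T(\pi)\ge\efix(\nu)/32$.
\end{theorem}

The proof is a hypercube argument, as in \cite[Theorem~24.2]{book} and \cite[Theorem~5.2]{source}. The squared side lengths are proportional to $\min\{\efix(\nu)/\sqrt T,\,1/\nu_i\}$.

\subsection{Lower Bound for Adaptive Designs}

The bound in Lemma~\ref{lem:offline} is much weaker for adaptive data. An example in \cite[Appendix~C]{source} shows that adaptivity can bias least squares. That leaves open whether a learner who knows the logging policy can correct the bias. The next theorem shows that it cannot improve on $\ead$.

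\begin{theorem}[Adaptive offline data]\label{thm:lb-ad}
Let $d\ge2$, let $\nu$ be a coverage profile, and let $\Toff\ge4\sum_i\lceil\nu_i\rceil$. There is a deterministic $\pi\in\Pi(\nu,\Toff)$ with $\mathfrak S_T(\pi)\ge c_0\,\ead(\nu)$, where $c_0=10^{-12}$.
\end{theorem}

Some condition on $\Toff$ is needed, because $\Pi(\nu,\Toff)$ is empty if $\Toff<\sum_i\nu_i$. We have not optimized the constants.

To see the mechanism, take $d=2$ and compare $\theta_*=(\beta,0)$ with $\theta_*=(-\beta,z)$, where $z$ is Gaussian. Let $m$ be the current posterior mean of $z$ under the second hypothesis. An action proportional to $(m/(2\beta),1)$ has the same predicted mean reward under both hypotheses, so it says almost nothing about which one holds. However, $m$ keeps moving, so the actions are not collinear. The smallest eigenvalue of $\Voff$ gains a constant multiple of $1/\beta^2$ each time the sample size doubles.

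In dimension $d$, we hide each of $k$ signs behind about $d/k$ such coordinates. If $r^2=k\beta^2$, the apparent coverage is of order $(d/r^2)\log(\Toff r^2/d^2)$. Equating this to $\nu_k$ gives the scale $r^2\asymp\psi(\nu_k)$. The proof also enforces the coverage guarantee for every reward sequence, and shows that many signs stay hidden through the online rounds.

\section{Regret Minimization with Offline Data}\label{sec:regret}

Anchored Phased Elimination (APE, Algorithm~\ref{alg:ape}) applies the estimator \eqref{eq:est} in phases of doubling length, with the same anchor throughout. Its threshold $\tau_\ell$ exceeds the noise level $8k/\sqrt{n_\ell}$ by the factor $(T/n_\ell)^{1/4}$. It is therefore cautious in the early phases, when mistakes are expensive. Like the algorithms of \cite{source}, APE uses an exact design oracle, and we make no claim about running time.

\begin{algorithm}[t]
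\caption{Anchored Phased Elimination (APE)}\label{alg:ape}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cA$, $\Doff$, $T$, and $k\in\{0,\dots,d\}$ with $k=d$ or $\lambda_{k+1}>0$
\STATE Compute $P$ and $h$ by \eqref{eq:anchor}, and set $\cA_0\gets\cA$
\STATE If $k=0$, play a maximizer of $\ip{a,h}$ over $\cA$ in every round and stop
\FOR{$\ell=0,1,2,\dots$}
\STATE $n_\ell\gets2^\ell k$, \quad $\tau_\ell\gets8k\,T^{1/4}n_\ell^{-3/4}$
\STATE Play the design \eqref{eq:design} with $\cB=\cA_\ell$ and $n=n_\ell$, stopping once $T$ rounds are used in total
\STATE Compute $\hat\theta_\ell$ by \eqref{eq:est} from the rewards of this phase
\STATE $\cA_{\ell+1}\gets\{a\in\cA_\ell:\max_{a'\in\cA_\ell}\ip{a'-a,\hat\theta_\ell}\le4\tau_\ell\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[APE upper bound]\label{thm:ub}
For every nonempty compact $\cA\subseteq B_2^d$ and every admissible $k$ chosen from $\Doff$,
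\begin{equation}\label{eq:oracle}
\E[\Reg_T\mid\Doff]\le2^{10}k\sqrt T+16\,Tb_k .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] Under a fixed design, if $k$ minimizes the bracket in \eqref{eq:fix} at $\nu=\lambda$, then $\E[\Reg_T]\le2^{10}\,T\efix(\lambda)$.
\item[(b)] Under any logging policy, if $k$ minimizes the bracket in \eqref{eq:ad} at $\nu=\lambda$, then $\E[\Reg_T]\le2^{11}\,T\sqrt{\E[\ead(\lambda)^2]}$.
\end{enumerate}
\end{theorem}

In (b), the learner needs to know neither the logging policy nor a coverage guarantee.

\subsection{Minimax Regret}

Combining Theorems~\ref{thm:lb-fix}, \ref{thm:lb-ad} and \ref{thm:ub} with \eqref{eq:otb} and the monotonicity of $\ead$ gives our main result.

\begin{theorem}[Minimax rates]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For all $d,T\ge1$ and every fixed design $\pi$ with eigenvalues $\nu$,
\[
\tfrac1{32}\,\efix(\nu)\le\mathfrak S_T(\pi)\le\mathfrak R_T(\pi)/T\le2^{10}\,\efix(\nu).
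\]
\item[(b)] For all $d\ge2$, $T\ge1$, coverage profiles $\nu$ and $\Toff\ge4\sum_i\lceil\nu_i\rceil$,
\[
c_0\,\ead(\nu)\le\sup_{\pi\in\Pi(\nu,\Toff)}\mathfrak S_T(\pi)\le\sup_{\pi\in\Pi(\nu,\Toff)}\mathfrak R_T(\pi)/T\le2^{11}\,\ead(\nu).
\]
\end{enumerate}
\end{theorem}

We first specialize to the regimes of \cite[Definition~1]{source}. For $1\le k\le d$, a profile is \emph{$k$-uncovered} if $\nu_k\le1$ and $\nu_i\ge(d-k)T/k$ for $i>k$. It is \emph{equally-covered} if $\nu_1\ge c\Toff/d$ for a fixed $c\in(0,1]$.

\begin{corollary}[Regret for spectral coverage]\label{cor:regimes}
For a fixed design $\pi$ with eigenvalues $\nu$,
\[
\mathfrak R_T(\pi)\asymp
\begin{cases}
\min\{T,\,k\sqrt T\}, & \text{if $\nu$ is $k$-uncovered},\\
\min\{T,\,dT/\sqrt{T+\Toff}\}, & \text{if $\nu$ is equally-covered},
\end{cases}
\]
where the constants in the second line depend on $c$. The first line needs only $\nu_k\le1$ and $\sum_{i>k}1/\nu_i\le k^2/T$. For any $\pi\in\Pi(\nu,\Toff)$, the equally-covered upper bound is unchanged, and the $k$-uncovered upper bound becomes $O\big(k\sqrt T+\sqrt{kT\log(2+\Toff/(dT))}\big)$.
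\end{corollary}

Thus the rate $k\sqrt T$ already holds with $k$ times less coverage than the $k$-uncovered condition asks for. In these two regimes adaptivity costs little. For other profiles it changes the problem substantially.

\begin{corollary}[The cost of adaptive logging]\label{cor:sep}
Let $d\ge2$ and $\Toff=4\sum_i\nu_i$.
\begin{enumerate}
\item[(a)] Let $\nu_1=dT$ and $\nu_i=d^2T$ for $i\ge2$. Every fixed design in $\Pi(\nu,\Toff)$ has $\mathfrak R_T=O(\sqrt{T/d})$, while some policy in $\Pi(\nu,\Toff)$ has $\mathfrak R_T=\Omega(\sqrt T)$.
\item[(b)] Let $\nu_i=i^2T^2$ and $d\ge T^3$. Every fixed design in $\Pi(\nu,\Toff)$ has $\mathfrak R_T=O(1)$, while some policy in $\Pi(\nu,\Toff)$ has $\mathfrak R_T=\Omega(T)$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

On the unit ball, it is minimax optimal to learn the least covered directions online and to rely on the offline estimate in the rest. Where to make this cut depends on how the data were collected, and we have found the resulting rates for fixed and adaptive logging up to universal constants.

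Our results concern worst-case expected regret. They show that the ball is the hardest action set in $B_2^d$ up to constants, but they do not give the optimal rate for each smaller action set or each parameter. On such instances, the high-probability bound of \cite[Theorem~5.1]{source} can be smaller than ours. Similarly, Theorem~\ref{thm:main}(b) describes the worst logging policy with a given coverage guarantee. It remains to understand which natural policies, such as LinUCB, produce data that are as useful as a fixed design.

\appendix
\section*{Appendix}

\section{Notation}

We write $B_2^d$ for the Euclidean unit ball, $[n]=\{1,\dots,n\}$, $\norm x_M^2=x^\top Mx$, and $e_i$ for the standard basis vectors. Logarithms are natural and $\sign(0)=1$. Ties are broken by a fixed measurable rule. The symbols $\asymp$, $O$ and $\Omega$ hide constants, and a tilde also hides logarithms. For probability measures $Q$ and $Q'$, the largest measure dominated by both is $Q\wedge Q'$. Its mass is $1-\TV(Q,Q')$, where $\TV$ is total variation distance.

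\section{Related Work}

\paragraph{Linear Bandits with Offline Data.}
The closest work is \cite{source}, which sharpened \cite{vijayan,ckt}. It contains a Gaussian-width upper bound and a variational lower bound for general fixed designs, and shows that they agree up to logarithms in the two regimes of Corollary~\ref{cor:regimes}. The papers \cite{han,hybrid} allow the offline and online parameters to differ, whereas we assume a common parameter. A spectral characterization of the purely offline problem on the sphere appears in \cite{dem}.

\paragraph{Almost Low-Dimensional Bandits.}
Building on \cite{valko}, Jun et al.\ \cite{jun} introduced LowOFUL. If the parameter lies within a known distance $b$ of a known $k$-dimensional subspace, its regret is $\widetilde O(k\sqrt T+Tb)$. Inequality \eqref{eq:oracle} has the same form. For a fixed action set, it removes the logarithms and the need to know $b$.

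\paragraph{Logarithm-Free Regret and Exact Designs.}
Without offline data, regret $O(d\sqrt T)$ is known for ellipsoids \cite{zhang} and for general compact action sets \cite{wang,gopalan}. This is the case $k=d$ of \eqref{eq:oracle}. We adapt the first-failure argument of \cite{wang} to an estimator with unknown bias. Phase-dependent confidence levels appear earlier in \cite{auer}. The exchange step in Lemma~\ref{lem:design} is standard in local search for D-optimal design \cite{madan}.

\paragraph{Adaptively Collected Data.}
The second part of Lemma~\ref{lem:offline} uses the method of mixtures as in \cite{ayps}. Khamaru et al.\ \cite{khamaru} proved minimax lower bounds for adaptive regression, and Lattimore \cite{lattimore} showed that the continuous-time version of the bound in \cite{ayps} cannot be improved in general. The feedback design in Lemma~\ref{lem:block} follows the idea of those constructions. Theorem~\ref{thm:lb-ad} turns this idea into a sharp regret bound, under a prescribed guarantee on every eigenvalue and against a learner who takes $T$ further samples.

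\section{Proofs for Section \ref{sec:pred}}

\begin{proof}[Proof of Lemma~\ref{lem:offline}]
Let $\Soff=\sum_s\eta^{\rm off}_sx_s$. Since $\sum_sy_sx_s=\Voff\theta_*+\Soff$,
\[
b_k^2=\sum_{i>k}\ip{u_i,\Soff}^2/\lambda_i^2 .
\]
Under a fixed design, $\ip{u_i,\Soff}$ is a sum of martingale differences with total variance at most $\lambda_i$. This proves the first claim.

Under any policy, the tower rule gives $\E\exp(\ip{g,\Soff}-\frac12g^\top\Voff g)\le1$ for each fixed $g\in\R^d$. For $j\ge1$, let $\gamma_j=2^{-j}\Toff$. Integrating over $g\sim\cN(0,I/\gamma_j)$ shows that
\[
W_j=\det(I+\Voff/\gamma_j)^{-1/2}\exp\Big(\tfrac12\norm{\Soff}^2_{(\Voff+\gamma_jI)^{-1}}\Big)
\]
has mean at most one. So does $W=\sum_{j\ge1}2^{-j}W_j$.

Fix $k<d$ with $x=\lambda_{k+1}>0$, and put $y=\Toff/(dx)$. Since $x\le\tr\Voff\le\Toff$, some $j\ge1$ has $x/2\le\gamma_j<x$. For this $j$, the AM--GM inequality gives $\det(I+\Voff/\gamma_j)\le(1+2y)^d$. Also $2^j\le2dy\le(1+2y)^d$. Using $W_j\le2^jW$,
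\[
\norm{\Soff}^2_{(\Voff+\gamma_jI)^{-1}}\le2\log W+3d\log(1+2y)\le(2W+6)\,d\log(2+y).
\]
The last step uses $2\log W\le W$, $d\log(2+y)\ge1/2$ and $1+2y\le(2+y)^2$. For $i>k$ we have $\lambda_i^2\ge x(\lambda_i+\gamma_j)/2$. Hence $b_k^2\le\frac2x\norm{\Soff}^2_{(\Voff+\gamma_jI)^{-1}}\le4(3+W)\psi(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $X$ have rows $a_t^\top$. Write $K=X\Lambda^{-1}X^\top=K_1+K_2$, where $K_1=XPX^\top$ has rank at most $k$ and $K_2=\frac knX(I-P)X^\top$ has trace at most $k$. Both are positive semidefinite. Since $XM^{-1}X^\top=K(I+K)^{-1}$ and $(I+K)^{-1}\preceq(I+K_1)^{-1}\preceq I$,
\[
\sum_t\norm{a_t}_{M^{-1}}^2=\tr\big(K(I+K)^{-1}\big)\le\tr\big(K_1(I+K_1)^{-1}\big)+\tr K_2\le2k .
\]

Choose $t$ with $\norm{a_t}^2_{M^{-1}}\le2k/n$, and let $M_0=M-a_ta_t^\top\succeq\Lambda\succeq I$. Then $x=\norm{a_t}^2_{M_0^{-1}}\le1$. The Sherman--Morrison formula gives $\norm{a_t}^2_{M^{-1}}=x/(1+x)\ge x/2$, so $x\le4k/n$. Replacing $a_t$ by $a\in\cB$ gives determinant $\det(M_0)(1+\norm a_{M_0^{-1}}^2)$. By maximality, $\norm a_{M^{-1}}^2\le\norm a_{M_0^{-1}}^2\le x$.
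\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pred}]
Let $S=\sum_t\eta_ta_t$, so that $M(\hat\theta-\theta_*)=\Lambda(h-\theta_*)+S$. Since $M\succeq\Lambda$, $Ph=0$ and $\norm{\theta_*}_2\le1$,
\[
\norm{\hat\theta-\theta_*}_M\le\norm{h-\theta_*}_\Lambda+\norm S_{M^{-1}}\le1+\sqrt{n/k}\,b_k+\norm S_{M^{-1}} .
\]
Cauchy--Schwarz and Lemma~\ref{lem:design} give the claimed inequality with $\xi=2\sqrt{k/n}\,(1+\norm S_{M^{-1}})$.

The actions are fixed under the conditioning. So each coordinate $Y_i$ of $M^{-1/2}S$ is sub-Gaussian with variance proxy $s_i^2=\sum_t\ip{e_i,M^{-1/2}a_t}^2$, and $\sum_is_i^2\le2k$. Integrating the bound $\Pp(|Y_i|>us_i)\le2e^{-u^2/2}$ gives $\E Y_i^4\le16s_i^4$. By Minkowski's inequality,
\[
\big(\E\norm S_{M^{-1}}^4\big)^{1/2}\le\sum_i(\E Y_i^4)^{1/2}\le8k .
\]
Therefore $(\E\xi^4)^{1/4}\le2\sqrt{k/n}\,(1+\sqrt{8k})\le8k/\sqrt n$.
\end{proof}

\section{Proofs for Section \ref{sec:pure}}

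Both lower bounds reduce simple regret to sign errors. For $\theta\ne0$ and $a\in B_2^d$,
\begin{equation}\label{eq:signs}
\norm\theta_2-\ip{a,\theta}\ge\frac{\norm\theta_2}2\Big\lVert a-\frac\theta{\norm\theta_2}\Big\rVert_2^2\ge\frac1{2\norm\theta_2}\sum_{i=1}^d\theta_i^2\,\mathbf 1\{\sign a_i\ne\sign\theta_i\}.
\end{equation}

\subsection{Fixed Designs}

\begin{proof}[Proof of Theorem~\ref{thm:lb-fix}]
Work in an eigenbasis of $\Voff$, and let $\eps=\efix(\nu)$.

\medskip\noindent\textbf{Step 1 (Side lengths).}
Put $w_i=\min\{\eps/\sqrt T,\,1/\nu_i\}$. Let $k$ be the number of indices with $1/\nu_i>\eps/\sqrt T$, and let $y=(\sum_{i>k}1/\nu_i)^{1/2}$. By \eqref{eq:fix}, $k/\sqrt T\ge\eps-y$. Hence
\[
\sum_iw_i=\eps k/\sqrt T+y^2\ge\eps^2-\eps y+y^2\ge\tfrac34\eps^2 .
\]
Let $r=\eps/4$ and $\alpha_i=r(w_i/\sum_jw_j)^{1/2}$. Then $\sum_i\alpha_i^2=r^2$ and $\alpha_i^2\le w_i/12$. Draw $\theta_i=s_i\alpha_i$ with independent uniform signs $s_i$, so that $\norm\theta_2=r\le1$.

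\medskip\noindent\textbf{Step 2 (Testing one sign).}
Fix an algorithm. Under this prior, let $p_i=\Pp(\sign\hat A_i\ne s_i)$ and $n_i=\E\sum_tA_{t,i}^2$, so $\sum_in_i\le T$. By Lemma~\ref{lem:kl}, the divergence from the law under $s$ to the law with $s_i$ flipped is $2\alpha_i^2(\nu_i+\E_s\sum_tA_{t,i}^2)$. Pinsker's inequality, averaging over $s$ and Jensen's inequality give
\[
p_i\ge\tfrac12\big(1-\alpha_i\sqrt{\nu_i+n_i}\big).
\]

\medskip\noindent\textbf{Step 3 (Summing).}
Since $\alpha_i^2\nu_i\le1/12$ and $\alpha_i^2\le\eps/(12\sqrt T)$,
\[
\sum_i\alpha_i^4(\nu_i+n_i)\le\frac{r^2}{12}+\frac{\eps^2}{144}\le\frac{r^2}4 .
\]
Cauchy--Schwarz gives $\sum_i\alpha_i^3\sqrt{\nu_i+n_i}\le r^2/2$, and so $\sum_i\alpha_i^2p_i\ge r^2/4$. By \eqref{eq:signs}, the expected simple regret under the prior is at least $r/8=\eps/32$.
\end{proof}

We will also use the following bound. If $\sum_i\nu_i\le\Toff$, then
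\begin{equation}\label{eq:floor}
\efix(\nu)\ge\tfrac12\min\big\{1,\ d/\sqrt T,\ d/\sqrt{\Toff}\big\}.
\end{equation}
For $k\ge d/2$ this follows from the first term in the bracket of \eqref{eq:fix}. For $k<d/2$, Cauchy--Schwarz gives $\sum_{i>k}1/\nu_i\ge(d-k)^2/\Toff\ge d^2/(4\Toff)$.

\subsection{Hiding One Sign}

The next lemma builds a logging policy on one block with coordinates $0,1,\dots,q$. Coordinate $0$ carries the hidden sign.

\begin{lemma}[One block]\label{lem:block}
Let $q,N\ge1$ be integers, $\beta\in(0,1]$, $\sigma>0$ and $0\le\mu_0\le\dots\le\mu_q$. Suppose that
\begin{equation}\label{eq:block}
q\sigma^2\le\frac{\beta^2}{400},\qquad\frac q{32\beta^2}\log\frac{N\sigma^2}5\ge90\mu_0 .
\end{equation}
There is a deterministic logging policy on $B_2^{q+1}$, with $qN+3\sum_{i=0}^q\lceil\mu_i\rceil$ rounds, whose design matrix always has ordered eigenvalues at least $\mu_0,\dots,\mu_q$. Moreover, there are laws $Q^+$ and $Q^-$ of a dataset $D$ and a vector $z\in\R^q$ such that:
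\begin{enumerate}
\item[(i)] under $Q^+$, $D$ has the law generated by the policy with parameter $(\beta,0)$;
\item[(ii)] under $Q^-$, $\norm z_2\le\beta$, and given $z$, $D$ is generated by the policy with parameter $(-\beta,z)$;
\item[(iii)] $\TV(Q^+,Q^-)\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v=\sqrt{4/5}$, $t_0=1/(v^2\sigma^2)\ge1$ and $N_i=N+2\lceil\mu_i\rceil$. By \eqref{eq:block}, $N/(4t_0)=N\sigma^2/5\ge1$.

\medskip\noindent\textbf{Step 1 (An ideal policy).}
We first ignore the norm constraint and the coverage guarantee. For $i=1,\dots,q$ in turn, set $m_{i,0}=0$. For $t=1,\dots,N_i$, play
\[
v(e_i+c_{i,t}e_0),\qquad c_{i,t}=\frac{m_{i,t-1}}{2\beta},
\]
observe the reward $y_{i,t}$, and set
\[
\zeta_{i,t}=y_{i,t}-\frac{v\,m_{i,t-1}}2,\qquad m_{i,t}=m_{i,t-1}+\frac{\zeta_{i,t}}{v(t_0+t)} .
\]
Fill the remaining rounds with the zero action, whose rewards are pure noise. Apart from these rewards, the dataset and the array $\zeta$ determine each other.

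\medskip\noindent\textbf{Step 2 (The two ideal laws are close).}
Under the parameter $(\beta,0)$, the mean reward is $vm_{i,t-1}/2$. So the $\zeta_{i,t}$ are independent standard Gaussians.

Under $(-\beta,z)$, we have $\zeta_{i,t}=v(z_i-m_{i,t-1})+\eta_{i,t}$. Let $z\sim\cN(0,\sigma^2I_q)$. By induction and the Gaussian update formula, the coordinates of $z$ remain independent given the data, and after $t$ rounds on coordinate $i$ the posterior of $z_i$ is $\cN\big(m_{i,t},\,1/(v^2(t_0+t))\big)$. Hence, with $z$ integrated out, the $\zeta_{i,t}$ are independent with laws $\cN(0,1+g_t)$, where $g_t=1/(t_0+t-1)$.

Let $\bar Q^-$ be the joint law of $(D,z)$ in this second experiment, and let $\kappa(\cdot\mid D)$ be the posterior of $z$. Define $\bar Q^+$ by generating $D$ under $(\beta,0)$ and then drawing $z\sim\kappa(\cdot\mid D)$. The two laws use the same kernel $\kappa$, so
\[
\mathrm{KL}(\bar Q^+\Vert\bar Q^-)=\sum_{i,t}\frac12\Big(\log(1+g_t)-\frac{g_t}{1+g_t}\Big)\le\frac q4\sum_{t\ge1}g_t^2\le\frac q{2t_0}\le\frac1{1000}.
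\]
Pinsker's inequality gives $\TV(\bar Q^+,\bar Q^-)\le1/40$.

\medskip\noindent\textbf{Step 3 (A good event).}
Let $\bar c_i=N_i^{-1}\sum_tc_{i,t}$, and define
\[
F=v^2\sum_{i=1}^q\sum_{t=1}^{N_i}(c_{i,t}-\bar c_i)^2,\qquad
G=\Big\{\sum_{i=1}^q\max_tc_{i,t}^2\le\frac1{25}\ \text{ and }\ F\ge2\mu_0\Big\}.
\]
All expectations in this step are under $\bar Q^+$. Each $(m_{i,t})_t$ is a martingale with second moment at most $v^{-2}\sum_{t\ge1}(t_0+t)^{-2}\le\sigma^2$. Doob's inequality gives $\E\sum_i\max_tc_{i,t}^2\le q\sigma^2/\beta^2\le1/400$. By Markov's inequality, the first condition in $G$ fails with probability at most $1/16$.

Next, $\sum_t(c_{i,t}-\bar c_i)^2=N_i^{-1}\sum_{s<t}(c_{i,t}-c_{i,s})^2$. The increment $c_{i,l+1}-c_{i,l}=\zeta_{i,l}/(2\beta v(t_0+l))$ occurs in $l(N_i-l)$ of these differences. Therefore
\[
\E F=\frac1{4\beta^2}\sum_{i=1}^q\sum_{l=1}^{N_i-1}\frac{l(1-l/N_i)}{(t_0+l)^2}
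\ge\frac q{32\beta^2}\sum_{l=\lceil t_0\rceil}^{\lfloor N/2\rfloor}\frac1l
\ge\frac q{32\beta^2}\log\frac N{4t_0}\ge90\mu_0 .
\]
The variable $F$ is a nonzero positive semidefinite quadratic form in $\zeta$. By Lemma~\ref{lem:smallball}, the probability that $F<2\mu_0$ is at most $\sqrt{e/45}<1/4$. Thus $\bar Q^+(G^c)\le5/16$.

\medskip\noindent\textbf{Step 4 (Coverage on the good event).}
On $G$, every action has squared norm at most $\frac45\cdot\frac{26}{25}<1$. The design matrix equals
\[
Fe_0e_0^\top+\sum_{i=1}^qv^2N_i(e_i+\bar c_ie_0)(e_i+\bar c_ie_0)^\top=L\Delta L^\top,
\]
where $\Delta=\diag(F,v^2N_1,\dots,v^2N_q)$ and $L=I+e_0(\sum_{i\ge1}\bar c_ie_i)^\top$. The operator norm of $L-I$ is at most $1/5$, so $L^\top L\succeq\frac{16}{25}I$. The matrix $L\Delta L^\top$ has the same eigenvalues as
\[
\Delta^{1/2}L^\top L\Delta^{1/2}\succeq\tfrac{16}{25}\Delta\succeq\diag(\mu_0,\dots,\mu_q).
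\]
The last step uses $F\ge2\mu_0$, $N_i\ge2\mu_i$ and $\frac{16}{25}\cdot\frac45\cdot2>1$.

\medskip\noindent\textbf{Step 5 (The actual policy).}
Follow the ideal policy for its $\sum_{i=1}^qN_i$ nonzero actions, but abandon it before any action with $|c_{i,t}|>1/5$. If it is abandoned, or if it finishes and $G$ fails, play each $e_i$ exactly $\lceil\mu_i\rceil$ times for $i=0,\dots,q$. Fill the remaining rounds with the zero action. This policy stays in the ball, fits the budget, and always achieves the required coverage. For every parameter and noise sequence, it coincides with the ideal policy on $G$.

Define $Q^+$ by running the actual policy under $(\beta,0)$, then drawing $z\sim\kappa(\cdot\mid D)$ on $G$ and setting $z=0$ otherwise. Define $Q^-$ by drawing $z\sim\cN(0,\sigma^2I_q)$ conditioned on $\norm z_2\le\beta$, then running the actual policy under $(-\beta,z)$. Properties (i) and (ii) hold by construction.

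Restricted to $H=G\cap\{\norm z_2\le\beta\}$, we have $Q^+=\bar Q^+$ and $Q^-\ge\bar Q^-$ as measures. Markov's inequality gives $\bar Q^-(\norm z_2>\beta)\le1/400$. Hence
\[
1-\TV(Q^+,Q^-)\ge(\bar Q^+\wedge\bar Q^-)(H)\ge1-\frac1{40}-\frac5{16}-\frac1{400}>\frac12 .\qedhere
\]
\end{proof}

\subsection{Adaptive Designs}

\begin{proof}[Proof of Theorem~\ref{thm:lb-ad}]
Let $\eps=\ead(\nu)$ and $X=\eps^2\Toff/d^2$. By \eqref{eq:ad}, $0<\eps\le\min\{1,d/\sqrt T\}$.

\medskip\noindent\textbf{Step 1 (Small $X$).}
Suppose $X\le10^{20}$. For each $i$ with $\nu_i>0$, play $\sqrt{\nu_i/\lceil\nu_i\rceil}\,e_i$ exactly $\lceil\nu_i\rceil$ times, and play the zero action in the remaining rounds. This fixed design has eigenvalues $\nu$. Since $\eps\le10^{10}d/\sqrt{\Toff}$, Theorem~\ref{thm:lb-fix} and \eqref{eq:floor} give $\mathfrak S_T(\pi)\ge\eps/(64\cdot10^{10})\ge c_0\eps$. From now on assume $X>10^{20}$, so in particular $\Toff>10^{20}d^2$.

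\medskip\noindent\textbf{Step 2 (The number of hidden signs).}
Let $k=\lceil\eps\sqrt T/4\rceil$. Since $d\ge2$, we have $1\le k\le\lceil d/4\rceil\le d/2$. Evaluating \eqref{eq:ad} at the index $k-1<\eps\sqrt T/4$ gives $\psi(\nu_k)\ge\eps^2/4$. It follows that
\begin{equation}\label{eq:nuk}
\nu_k\le4d\log(2+X)/\eps^2 .
\end{equation}
Indeed, if \eqref{eq:nuk} failed, then $\nu_k>d/\eps^2$. This would give $\Toff/(d\nu_k)<X$ and hence $\psi(\nu_k)<\eps^2/4$.

\medskip\noindent\textbf{Step 3 (The logging policy).}
Split $\{k+1,\dots,d\}$ as evenly as possible into sets $I_1,\dots,I_k$. Their sizes satisfy $d/(4k)\le q_j\le d/k$. Block $j$ consists of coordinate $j$ together with $I_j$. Set
\[
r=\frac\eps{400},\qquad\beta^2=\frac{r^2}k,\qquad\sigma^2=\frac{r^2}{400d},\qquad N=\Big\lfloor\frac{\Toff}{4d}\Big\rfloor\ge\frac{\Toff}{8d}.
\]
We apply Lemma~\ref{lem:block} to block $j$, with $\mu_0=\nu_j$ and the other $\mu$'s equal to $(\nu_i)_{i\in I_j}$. The first condition in \eqref{eq:block} holds because $q_j\le d/k$. For the second, $X>10^{20}$ gives
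\[
\frac{N\sigma^2}5\ge\frac X{2.56\cdot10^9}\ge\sqrt{2+X},\qquad\text{and}\qquad\frac{q_j}{32\beta^2}\ge\frac d{128r^2}=\frac{1250\,d}{\eps^2}.
\]
Its left-hand side is therefore at least $625\,d\log(2+X)/\eps^2$, which is at least $90\nu_k\ge90\nu_j$ by \eqref{eq:nuk}.

Let $\pi$ run the $k$ block policies one after another, and then play the zero action. The blocks use at most $dN+3\sum_i\lceil\nu_i\rceil\le\Toff$ rounds. The design matrix is block diagonal, and its eigenvalues can be matched one-to-one with the $\nu_i$ so that each is at least its partner. Sorting preserves these inequalities, so $\pi\in\Pi(\nu,\Toff)$.

\medskip\noindent\textbf{Step 4 (The prior).}
Independently for $j\in[k]$, draw a uniform sign $s_j$ and then $(D_j,z_j)\sim Q_j^{s_j}$, where $Q_j^\pm$ are the laws from Lemma~\ref{lem:block}. Let block $j$ of $\theta$ be $(\beta,0)$ if $s_j=+1$, and $(-\beta,z_j)$ otherwise. Then $\norm\theta_2\le\sqrt2\,r\le1$. Each block policy uses only its own coordinates and data. So, by (i) and (ii), the conditional law of $(D_1,\dots,D_k)$ given $\theta$ is the one generated by $\pi$ under $\theta$. Appending independent noise for the final zero actions, we obtain the joint law of a parameter drawn from a prior on $B_2^d$ and the data logged by $\pi$.

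\medskip\noindent\textbf{Step 5 (The online rounds).}
Fix any algorithm, possibly depending on $\pi$, and run it on these data. Let $U_j$ be the sum over $t\in[T]$ of the squared norm of block $j$ of $A_t$. Put $n_j=\E U_j$ and $p_j=\Pp(\sign\hat A_j\ne s_j)$. Then $\sum_jn_j\le T$.

Fix $j$. Let $\omega$ collect $(s_l,D_l,z_l)_{l\ne j}$ and the rewards of the final zero actions, and write $x=(D_j,z_j)$. The pair $(\omega,x)$ determines the offline dataset and two candidate parameters, one for each value of $s_j$. Let $\Pp^\pm_{\omega,x}$ be the corresponding laws of the online history and $\hat A$. When $\norm{z_j}_2\le\beta$, the candidates differ only in block $j$, by a vector of squared norm at most $5\beta^2$. Lemma~\ref{lem:kl} and Pinsker's inequality then give
\[
\TV(\Pp^+_{\omega,x},\Pp^-_{\omega,x})^2\le\tfrac54\beta^2\,\E^+_{\omega,x}U_j .
\]

The measure $\rho=Q_j^+\wedge Q_j^-$ has mass in $[1/2,1]$ and is supported on $\{\norm{z_j}_2\le\beta\}$. Since $\omega$ is independent of $(s_j,x)$ and $\rho\le Q_j^+$,
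\[
\E_\omega\!\int\E^+_{\omega,x}U_j\,\rho(dx)\le\E[U_j\mid s_j=+1]\le2n_j .
\]
Using $\rho\le Q_j^\pm$ and then Cauchy--Schwarz,
\begin{align*}
p_j&\ge\frac12\,\E_\omega\!\int\Big(\Pp^+_{\omega,x}(\hat A_j<0)+\Pp^-_{\omega,x}(\hat A_j\ge0)\Big)\rho(dx)\\
&\ge\frac12\,\E_\omega\!\int\Big(1-\TV(\Pp^+_{\omega,x},\Pp^-_{\omega,x})\Big)\rho(dx)
\ \ge\ \frac14-\frac12\sqrt{\tfrac52\beta^2n_j}\,.
\end{align*}

\medskip\noindent\textbf{Step 6 (Summing).}
We have $\beta\sum_j\sqrt{n_j}\le\beta\sqrt{kT}=r\sqrt T\le k/100$, so $\sum_jp_j\ge k/8$. By \eqref{eq:signs}, the expected simple regret under the prior is at least
\[
\frac{\beta^2}{2\sqrt2\,r}\cdot\frac k8=\frac\eps{6400\sqrt2}\ge c_0\eps .\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:regret}}

\subsection{Regret Upper Bound for APE}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Condition on $\Doff$ and write $b=b_k$. If $k=0$, then $b=\norm{h-\theta_*}_2$ and the action played has gap at most $2b$. This proves \eqref{eq:oracle}, so assume $k\ge1$ in Steps 1 and 2.

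\medskip\noindent\textbf{Step 1 (Gaps of surviving actions).}
Let $\mathcal L$ be the set of phases that end before round $T$. It is determined by $k$ and $T$. The active sets are nested, compact and nonempty. For $\ell\in\mathcal L$, let
\[
E_\ell=\max_{a\in\cA_\ell}|\ip{a,\hat\theta_\ell-\theta_*}|\le2b+\xi_\ell,
\]
where $\xi_\ell$ is given by Lemma~\ref{lem:pred}. Put $Z=\sum_{\ell\in\mathcal L}\xi_\ell\mathbf 1\{\xi_\ell>\tau_\ell\}$. We claim that
\begin{equation}\label{eq:gap}
\ip{a_*-a,\theta_*}\le8\tau_\ell+16b+4Z\qquad\text{for all $\ell\in\mathcal L$ and $a\in\cA_{\ell+1}$.}
\end{equation}
If $a_*\in\cA_\ell$, every action in $\cA_{\ell+1}$ has gap at most $4\tau_\ell+2E_\ell$. If also $E_\ell\le2\tau_\ell$, this is at most $8\tau_\ell$, and $a_*$ survives because its estimated gap is at most $2E_\ell\le4\tau_\ell$. So \eqref{eq:gap} holds for all phases before the first phase $J$ with $E_J>2\tau_J$, and for all phases if there is no such $J$.

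If $J$ exists, then $a_*\in\cA_J$. Hence every action in $\cA_{J+1}$, and in every later active set, has gap at most $4E_J$. If $\xi_J>\tau_J$, then $E_J\le2b+Z$. Otherwise $E_J\le2b+E_J/2$, so $E_J\le4b$. In both cases \eqref{eq:gap} follows.

\medskip\noindent\textbf{Step 2 (Summing over phases).}
Phase $0$ has regret at most $2k$, and phase $\ell+1$ has at most $2n_\ell$ rounds. By \eqref{eq:gap},
\[
\Reg_T\le2k+\sum_{\ell\in\mathcal L}16n_\ell\tau_\ell+16Tb+4TZ .
\]
Now $16n_\ell\tau_\ell=128k(n_\ell T)^{1/4}$, and Lemma~\ref{lem:pred} gives
\[
4T\,\E\big[\xi_\ell\mathbf 1\{\xi_\ell>\tau_\ell\}\big]\le\frac{4T(8k)^4}{n_\ell^2\tau_\ell^3}=32k(n_\ell T)^{1/4}.
\]
The lengths $n_\ell$ double and are at most $T$ on $\mathcal L$. So $\sum_{\ell\in\mathcal L}(n_\ell T)^{1/4}\le\sqrt T/(1-2^{-1/4})\le6.3\sqrt T$. Since $2+160\cdot6.3\le2^{10}$, this proves \eqref{eq:oracle}.

\medskip\noindent\textbf{Step 3 (Averaging over the offline data).}
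Both brackets are finite at $k=d$, so a minimizing $k$ is admissible. Also, $\Reg_T\le2T$ always holds. In (a), $k$ is deterministic and $\E b_k\le(\sum_{i>k}1/\lambda_i)^{1/2}$ by Lemma~\ref{lem:offline}, which gives the claim. In (b), Lemma~\ref{lem:offline} and $b_d=0$ give
\[
\E[\Reg_T\mid\Doff]\le2^{10}\,T\,\ead(\lambda)\sqrt{3+W}.
\]
Cauchy--Schwarz and $\E W\le1$ finish the proof.
\end{proof}

\subsection{Rates for Specific Profiles}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
A $k$-uncovered profile has $\sum_{i>k}1/\nu_i\le k/T\le k^2/T$. Under the latter bound, the bracket in \eqref{eq:fix} is at most $2k/\sqrt T$ at index $k$. It is at least $k/\sqrt T$ at every index $j\ge k$. It is at least $1$ at every $j<k$, because $\nu_k\le1$. Thus $\efix(\nu)\asymp\min\{1,k/\sqrt T\}$.

For an equally-covered profile, the indices $0$ and $d$ show that both $\efix(\nu)$ and $\ead(\nu)$ are $O(\min\{1,d/\sqrt T,d/\sqrt{\Toff}\})$, with a constant depending on $c$. Inequality \eqref{eq:floor} gives the matching lower bound on $\efix(\nu)$.

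Finally, consider $\ead$ for a $k$-uncovered profile. If $k>d/2$, the index $d$ gives $\ead(\nu)\le2k/\sqrt T$. Otherwise $\nu_{k+1}\ge dT/(2k)\ge T$, so $\psi(\nu_{k+1})\le(2k/T)\log(2+\Toff/(dT))$. Theorems~\ref{thm:main}(a) and \ref{thm:ub}(b) now give all the claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
By Theorem~\ref{thm:main} and monotonicity, it suffices to bound the two rates at $\nu$.

In (a), the index $0$ gives $\efix(\nu)\le\sqrt{2/(dT)}$. The bracket in \eqref{eq:ad} is at least $\sqrt{(\log2)/T}$ at $k=0$, and at least $1/\sqrt T$ at $k\ge1$.

In (b), the index $0$ gives $\efix(\nu)\le\sqrt2/T$. The bracket in \eqref{eq:ad} is at least $1$ if $k\ge\sqrt T$. If $k<\sqrt T$, then $k<d$ and $\nu_{k+1}\le4T^3\le4d$, so $\psi(\nu_{k+1})\ge(\log2)/4$.
\end{proof}

\section{Technical Results}

\begin{lemma}[Divergence decomposition {\cite[Lemma~15.1 and Exercise~15.8]{book}}]\label{lem:kl}
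Suppose a possibly randomized policy chooses bounded actions $a_1,\dots,a_n$ in a linear bandit with standard Gaussian noise, and then produces an output. Let $\Pp_\theta$ be the law of the history and the output under $\theta$. Then
\[
\mathrm{KL}(\Pp_\theta\Vert\Pp_{\theta'})=\frac12\,\E_\theta\sum_{t=1}^n\ip{a_t,\theta-\theta'}^2 .
\]
\end{lemma}

The following standard estimate is also proved in the appendix of \cite{source}.

\begin{lemma}[Gaussian small-ball bound]\label{lem:smallball}
Let $F=g^\top Bg$, where $g$ is a standard Gaussian vector and $B\succeq0$ is nonzero. Then $\Pp(F\le\delta\,\E F)\le\sqrt{e\delta}$ for every $\delta>0$.
\end{lemma}

\begin{proof}
For $\alpha>0$, $\E e^{-\alpha F}=\det(I+2\alpha B)^{-1/2}\le(1+2\alpha\E F)^{-1/2}$. Markov's inequality with $\alpha=1/(2\delta\E F)$ bounds the probability by $\sqrt e\,(1+1/\delta)^{-1/2}\le\sqrt{e\delta}$.
\end{proof}

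\end{document}
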